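\documentclass[11pt]{amsart}

\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\fm}{\mathfrak{m}}

\title[Partial closure of a nonlinear crack]{
A logarithmic law for partial closure of a nonlinear crack:\\
the three-dimensional variational model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass{35R35, 49J40, 49Q10, 74G70, 74R10.}

\keywords{Crack with non-penetration, partial closure, thin obstacle problem,
contact of free and fixed boundaries, stress intensity factor, topological derivative}

\begin{document}

\begin{abstract}
We study a planar crack with a smooth front in a homogeneous isotropic elastic
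body in 3d, under frictionless non-penetration and an analytic load.
With no assumption on the contact set, we prove that the mode-I stress
intensity factor $K$ is continuously differentiable along the front, and that
$K'$ has the optimal modulus of continuity $1/|\ln s|$.
At distance $s$ from a nondegenerate point where the front passes from open to
closed, the contact zone has the width $2\pi s/|\ln s|$ to leading order,
whatever the load, the shape of the crack, and the elastic moduli.

For an unbounded body and almost every value of a superposed uniform tension,
there are no degenerate points, and the front splits into finitely many open
and closed arcs.
For such loads we find the topological derivatives of $K$ and of the end points
of the arcs with respect to a small elastic inclusion placed away from the crack.
\end{abstract}

\maketitle

\section{Introduction}\label{sec1}

This paper describes how the contact zone of a partially closed crack meets the
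crack front, and how the meeting points respond to a small defect.

Physically, partial closure is the ordinary state of a crack under bending.
The faces are pressed together near one part of the front and separate near
another part.
Variational models with non-penetration account for this effect, see \cite{KK}
for the theory and \cite{HKK} for computations in 3d.
For the scalar model in 2d the asymptotics at the tip were found in \cite{KKo}.
Kovtunenko and Leugering \cite{KL} obtained the topological derivative of the
anti-plane energy release rate with respect to a small defect, with the aim of
arresting or promoting crack growth.
They assume that the contact set stays away from the tip and varies continuously.

The motivation of \cite{KL} is three-dimensional, and in 3d such a separation
cannot be assumed.
A connected front with an open part and a closed part contains points of transition.
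There the boundary of the contact set, which is unknown, runs into the line on
which the stress is singular.

Mathematically, this is the contact of a thin free boundary with a fixed one in
the Signorini problem.
The closest work is that of Matevosyan and Petrosyan \cite{MP}.
For a straight front they proved that the solution is of class $C^{1/2}$ and that
it vanishes to order at least $3/2$ where the two boundaries meet.
We know of no result on the shape of the contact set at such points, on their
number, or on the behavior of the stress intensity factor (SIF) near them.
In the classical obstacle problem with zero boundary data, the free boundary
touches the fixed one tangentially, see \cite{SU,An1}.
Harmonic functions in a prescribed slit domain with a $C^1$ edge were recently
estimated in \cite{DHMT}.
In our problem the edge is unknown, and its shape has to be found together with
the solution.

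We consider a planar crack with a smooth front in a homogeneous isotropic body
under an analytic load.
Let $s$ be the arc length of the front and $K(s)$ the mode-I SIF.
Our first result, Theorem~\ref{theo1}, is that
\begin{equation}\label{1.1}
|K'(s_1)-K'(s_2)|\le \frac{C}{|\ln|s_1-s_2||}
\end{equation}
for nearby $s_1,s_2$ and an arbitrary contact set.
Thus $K$ reaches zero with zero slope, unlike the positive part of a linear SIF
at a simple zero.
The main result is Theorem~\ref{theo2}.
At a nondegenerate point of transition $s=0$, which we call a {\em junction},
the width $h$ of the contact zone on one side and the SIF on the other side satisfy
\begin{equation}\label{1.2}
h(s)\sim\frac{2\pi s}{\ln(1/s)},\qquad
K(-s)\sim\frac{3\pi b_0\,s}{\ln(1/s)}\qquad\text{as $s\searrow0$}.
\end{equation}
Here $b_0>0$ is the amplitude of the crack opening at the junction.
The law for $h$ contains no parameter of the problem.

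For an unbounded body we then show that, for almost every superposed uniform
tension, all points of transition are junctions and their number is finite
(Theorem~\ref{theo3}).
Junctions occur for a crack of any smooth shape under suitable bending, so
\eqref{1.1} is optimal.
For loads without degenerate points we answer the 3d sensitivity question behind
\cite{KL} for the opening mode.
We find the topological derivative of $K$, uniformly along the front, and that of
each junction (Theorem~\ref{theo4} and Corollary~\ref{cor1}).

The difficulty is that a blow-up at a junction is invariant along the front, so
it does not distinguish the open side from the closed one.
We therefore work with the derivative of the solution along the front.
Its amplitude determines the slope of the contact line.
In turn, the narrow contact zone reduces this amplitude from one scale to the
next, at a relative rate proportional to the slope.
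The slope thus obeys a Riccati equation in $\ln s$, which leads to \eqref{1.2}.

Section~\ref{sec2} contains a comparison principle which is used throughout.
In Section~\ref{sec3} we state the crack problem.
Section~\ref{sec4} is devoted to \eqref{1.1} and \eqref{1.2}, and
Section~\ref{sec5} to generic loads and small defects.
The frequency formula and the facts needed from elasticity are collected in
Appendices~\ref{A} and \ref{B}.

\section{Comparison in slit domains}\label{sec2}

We write $X=(x,y,s)\in\R^3$, $e=(0,0,1)$, and $\rho=\sqrt{x^2+y^2}$.
Balls are denoted by $B_r(X)$, with $B_r=B_r(0)$.
By {\em the plane} we mean $\{y=0\}$, and $L=\{y=0,\ x\le0\}$ is the slit.
For a smooth function $k(s)$ let
\begin{equation}\label{2.1}
\cL v={\rm div}(a\nabla v),\qquad a={\rm diag}(J,J,J^{-1}),\qquad J=1-k(s)x.
\end{equation}
Then $J^{-1}\cL$ is the Euclidean Laplacian in the tubular coordinates of a plane
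curve of curvature $k$.
The words harmonic and subharmonic refer to this operator.
The case $k=0$ is called {\em straight}.

Set $\beta=\|k\|_{C^3}$ and $\beta'=\|k'\|_{C^1}$.
The dilation $v\mapsto v(r\,\cdot)$ replaces $k$ by $rk(r\,\cdot)$, after which
$\beta={\rm O}(r)$ and $\beta'={\rm O}(r^2)$.
We keep the symbol $\cL$ for the dilated operator, and we always assume that
$\beta$ is below a small absolute constant.
Estimates stated for one pair of concentric balls centered on the plane hold for
any other pair by covering, with different constants.

We need the functions
\begin{equation*}
U={\rm Re}\,(x+iy)^{1/2},\qquad V={\rm Re}\,(x+iy)^{3/2},\qquad
U^\ell(X)=U(x-\ell,y).
\end{equation*}
Note that $\partial_xV=\frac32U$, $\partial_xU=U/(2\rho)\ge0$, and
$U\ge|y|/2$ for $\rho\le1$.
Moreover,
\begin{equation}\label{2.2}
\cL U^\ell=J\,(\ell-x)^{-1/2}\,dx\,ds\big|_{\{y=0,\ x<\ell\}}
+{\rm O}(\beta|y|^{-1/2}).
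\end{equation}
If $v$ and $\Psi$ are continuous, $\Psi$ has compact support, and $\cL v$,
$\cL\Psi$ are measures, then mollification in Cartesian coordinates gives the
Green formula
\begin{equation}\label{2.3}
\int\Psi\,d(\cL v)=\int v\,d(\cL\Psi).
\end{equation}

We say that a continuous function $v$ belongs to $\cS(\theta)$ if
\begin{equation*}
\cL v\le\theta|y|^{-1/2}\quad\text{in the open set $\{y\ne0\}\cup\{v<0\}$}
\end{equation*}
in the sense of distributions.
We write $v^\pm=\max\{\pm v,0\}$.
Part (i) below adapts the approximation lemma of Athanasopoulos, Caffarelli and
Salsa \cite{ACS} to this class.

\begin{proposition}\label{prop1}
Let $\theta_0=1/200$.

{\rm(i)} If $v\in\cS(\theta_0)$ and $v\ge|y|-\theta_0$ in $B_1$, then
$v\ge|y|/2$ in $B_{1/2}$.

{\rm(ii)} If $v\in\cS(\theta)$ in $B_1$, then $\cL v^-\ge-\theta|y|^{-1/2}$ in $B_1$.
If also $v\ge0$ on $L$, then
\begin{equation}\label{2.4}
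v^-\le C\Bigl(\int_{B_1}v^-|y|\,dX+\theta\Bigr)U\quad\text{in $B_{1/2}$}.
\end{equation}
\end{proposition}

\begin{proof}
(i) Let $P$ be the projection of $X_0\in B_{1/2}$ on the plane, and
\begin{equation*}
b=\tfrac12|y|+\tfrac12|y|^{3/2}-4\theta_0|X-P|^2.
\end{equation*}
Then $\cL b\ge\theta_0|y|^{-1/2}$ in $B_1$, $b\le|y|-\theta_0$ on $\partial B_1$,
and $b\le0$ on the plane.
The last property places $\{v<b\}$ inside $\{y\ne0\}\cup\{v<0\}$, where $v-b$ is
superharmonic.
By the minimum principle $\{v<b\}$ is empty, and $v(X_0)\ge b(X_0)\ge|y_0|/2$.

(ii) A Newtonian potential provides a continuous $H$ with
$\cL H=\theta|y|^{-1/2}$ and $|H|\le C\theta$.
The function $v^-+H$ is subharmonic in $\{v<0\}$.
At every other point it touches the subharmonic function $H$ from above.
Hence it is subharmonic in $B_1$.
The local maximum principle in $L^{1/3}$ and H\"older's inequality yield
\begin{equation*}
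\sup_{B_{3/4}}v^-\le C\Bigl(\int_{B_1}(v^-)^{1/3}dX\Bigr)^3+C\theta
\le C\Bigl(\int_{B_1}v^-|y|\,dX+\theta\Bigr).
\end{equation*}
Let $M$ be a large multiple of the right-hand side.
Since $v^-=0$ on $L$, \eqref{2.2} shows that $MU-v^-\in\cS(C\beta M+\theta)$.
Applying (i) in balls of radius $1/4$ centered on the plane, we get $v^-\le MU$
in $B_{1/2}\cap\{|y|<1/8\}$.
In the rest of $B_{1/2}$ we use $U\ge1/16$.
\end{proof}

We will mostly use (i) as follows, and refer to this as {\em comparison}.
If $v_n\in\cS({\rm o}(1))$ and $v_n\ge c|y|-{\rm o}(1)$ uniformly in a ball centered
on the plane, where $c>0$, then $v_n\ge c|y|/2$ in any smaller concentric ball for
large $n$.

For example, let $k=0$ and let $v\ge0$ be continuous, nonzero, even in $y$, and
harmonic off $L$.
By Hopf's lemma $v\ge c|y|$ locally.
Comparison applied to $v-U/n$ gives
\begin{equation}\label{2.5}
v\ge c'U\quad\text{locally, with $c'>0$}.
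\end{equation}

\section{Nonlinear problem of crack closure in 3d}\label{sec3}

\subsection{Geometric configuration}\label{sec3.1}

Let $(\xi,y)\in\R^2\times\R$ be Cartesian coordinates.
The crack $\Gamma$ is a bounded domain in the plane, and its {\em front}
$\gamma=\partial\Gamma$ is of class $C^\infty$.
Near a point of $\gamma$ we use the coordinates $X=(x,y,s)$, where $s$ is the arc
length and $x$ is the signed distance from $\xi$ to $\gamma$, positive in $\Gamma$.
After a dilation we are in the setting of Section~\ref{sec2}.
The crack is $\{y=0,\ x>0\}$, the front is the $s$-axis, and $L$ is the unbroken
part of the plane.

\subsection{Variational problem}\label{sec3.2}

Let $\R^3\setminus\overline\Gamma$ be filled by an isotropic material with shear
modulus $\mu$ and Poisson ratio $\nu$.
The {\em load} $f$ is the normal stress which would act on the plane if there
were no crack.
We assume that $f$ is real analytic near $\overline\Gamma$.
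This holds whenever no body forces act near the crack.

Under frictionless non-penetration, the normalized opening
$\varphi=\frac{\mu}{2(1-\nu)}[\![\mathbf u_y]\!]$ belongs to the cone
\begin{equation*}
\mathcal K=\{\varphi\in H^{1/2}(\R^2):\ \varphi\ge0,\quad
\varphi=0\ \text{outside $\Gamma$}\}
\end{equation*}
and is the unique solution of the variational inequality
\begin{equation}\label{3.1}
\langle(-\Delta)^{1/2}\varphi,\,v-\varphi\rangle\ge\int_\Gamma f(v-\varphi)\,d\xi
\quad\text{for all $v\in\mathcal K$},
\end{equation}
see Appendix~\ref{B}.
The sliding modes decouple and solve a linear problem.

Let $F$ be the harmonic function near $\overline\Gamma$ with $F=0$ and
$\partial_yF=f$ on the plane, and let $\mathcal P\varphi$ be the Poisson extension
of $\varphi$.
We set
\begin{equation}\label{3.2}
u(\xi,y)=\mathcal P\varphi(\xi,|y|)+F(\xi,|y|).
\end{equation}
By a {\em local solution} in a ball we mean an $H^1$-function which is even in $y$,
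vanishes on $L$, is nonnegative on $\Gamma$, and minimizes
$\int a\nabla u\cdot\nabla u\,dX$ among such functions with the same boundary values.
By \eqref{3.1}, the function \eqref{3.2} is a local solution.
Local solutions are harmonic off the plane and satisfy
\begin{equation}\label{3.3}
u=0\ \text{on $L$},\qquad
u\ge0,\quad \partial_yu|_{y=+0}\le0,\quad u\,\partial_yu|_{y=+0}=0\ \text{on $\Gamma$}.
\end{equation}
Here $-\partial_yu|_{y=+0}$ is the contact pressure.
For $k=0$ this is the problem of \cite{MP}.
All results of Section~\ref{sec4} concern local solutions, so they apply to
bounded bodies as well (Appendix~\ref{B}).

Let $\Lambda=\{y=0,\ u=0\}$.
The {\em contact set} is $\Xi=\Lambda\cap\Gamma$, and its boundary relative to
$\Gamma$ is the {\em contact line}.
We will see that the limit
\begin{equation}\label{3.4}
K(s)=\lim_{x\searrow0}x^{-1/2}u(x,0,s)
\end{equation}
exists at every point of the front.
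We call it the SIF; the usual mode-I factor is $\sqrt{\pi/2}\,K$.

We use three published results.
\begin{itemize}
\item[(F1)] In a ball which does not meet $L$, a local solution is $C^{1,1/2}$ up to
the plane from either side, with the scale invariant interior estimate in terms
of $\sup|u|$, see \cite{AC}.
In particular, $u={\rm O}(|X-P|^{3/2})$ at each point $P$ of the contact line.
\item[(F2)] Let $v$ be continuous and even in $B_1$, harmonic off $L$, and zero on $L$.
Then $v/U$ and $2\rho\,\partial_xv/U$ converge as $\rho\to0$, uniformly in $B_{1/2}$,
to the same function of $s$.
Its $C^{1,1/2}$-norm is at most $C\sup|v|$, see \cite[Theorems~3.1 and 3.3]{DS}.
\item[(F3)] The contact line has locally finite length in $\Gamma$,
see \cite[Theorem~1.1]{FS}.
\end{itemize}

For a straight front the next lemma is contained in \cite{MP}.
The curved case is proved in Appendix~\ref{A}.
We write $\|u\|$ for the norm in $L^2(B_1)$.

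\begin{lemma}\label{lem1}
A local solution $u$ in $B_1$ is continuous, $u^\pm$ are subharmonic, and
$\|u\|_{H^1(B_{1/2})}\le C\|u\|$.
If $u\not\equiv0$, each point $P\in B_{1/2}\cap\{y=0,\ x\ge0\}$ has a finite order
$\kappa(P)$ with the following properties.

{\rm(i)} If $0\le\lambda\le\min\{\kappa(P),5/2\}$, then
$|u|\le C\|u\|\,|X-P|^\lambda$ in $B_{3/4}$, with an absolute constant $C$.
If $\lambda>\kappa(P)$, then $u$ is not ${\rm O}(|X-P|^\lambda)$.

{\rm(ii)} Every sequence $r\to0$ has a subsequence along which
$u(r\,\cdot)/\|u(r\,\cdot)\|$ converges, in $H^1_{\rm loc}(\R^3)$ and locally
uniformly, to a nonzero straight solution which is homogeneous of degree $\kappa(0)$.
\end{lemma}

For $u\equiv0$ we put $\kappa=\infty$.
Our main object is the tangential derivative
\begin{equation*}
w:=-\partial_su.
\end{equation*}

\begin{lemma}\label{lem2}
Let $u,\tilde u$ be local solutions in $B_1$, and $|\sigma|\le1/8$.
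Then in $B_{1/2}$
\begin{equation}\label{3.5}
\pm\bigl(\tilde u(\cdot+\sigma e)-u\bigr)\in\cS(C\beta'|\sigma|\,\|\tilde u\|).
\end{equation}
The function $w$ is continuous, vanishes on $\Lambda$, and satisfies in $B_{1/2}$
\begin{equation}\label{3.6}
|u|+|w|\le C\|u\|\,U,\qquad
|\cL w|\le C\beta'\|u\|\,|y|^{-1/2}\ \text{off $\Lambda$}.
\end{equation}
In particular, $\pm w\in\cS(C\beta'\|u\|)$.
\end{lemma}

\begin{proof}
Since $\pm u\in\cS(0)$, \eqref{2.4} gives $|u|\le C\|u\|U$.
The ball $B_{\rho/2}(X)$ does not meet both $L$ and $\Gamma$.
By (F1), or by boundary regularity for the Dirichlet problem, near $X$ we have
$|\nabla u|\le C\|u\|\rho^{-1/2}$, and the $C^{1/2}$-seminorm of $\nabla u$ on either
side of the plane is at most $C\|u\|\rho^{-1}$.
Interior estimates at the scale $|y|$ then give
\begin{equation}\label{3.7}
|\nabla u|+\rho|\nabla^2u|\le C\|u\|\,|y|^{-1/2}.
\end{equation}

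The matrix $a-a(\cdot+\sigma e)$ is ${\rm O}(\beta'|\sigma x|)$, and its gradient is
${\rm O}(\beta'|\sigma|)$.
By \eqref{3.7},
$|\cL\tilde u(\cdot+\sigma e)|\le C\beta'|\sigma|\|\tilde u\||y|^{-1/2}$ off the plane.
Suppose that one of the differences in \eqref{3.5} is negative at a point of the plane.
Then the subtracted function is positive there, so the point lies in $\Gamma$.
By \eqref{3.3}, near this point $\cL$ of the subtracted function has no part on the
plane, while $\cL$ of the other function has a nonpositive one.
This proves \eqref{3.5}.

Now apply \eqref{2.4} to \eqref{3.5} with $\tilde u=u$, divide by $|\sigma|$, and use
the $H^1$-bound.
This gives $|w|\le C\|u\|U$, hence the continuity of $w$ at the front.
Elsewhere $w$ is continuous by the regularity used above.
It vanishes on $\Xi$ because $u$ attains there its minimum over the plane.
Finally, $\cL w={\rm div}(\partial_sa\nabla u)$ off $\Lambda$, and \eqref{3.7} applies.
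\end{proof}

\section{Asymptotic analysis at the crack front}\label{sec4}

We first prove that $w/U$ decays logarithmically near points of order at least $3/2$.
This gives the regularity of the SIF.
Then we compute the exact rate of decay at a junction.

\subsection{Decay of the tangential derivative}\label{sec4.1}

Let $\psi(t)=(1-t^2)_+^2$ and $\hat\psi(t)=\frac16(1-t^2)_+^3$, so that
$\hat\psi'=-t\psi$.
We measure the content of $U$ and $V$ in a function $v$ at the scale $r$ by
\begin{equation*}
\cA_v(r)=\frac{c_1}{r^4}\int vU\,\psi\Bigl(\frac{|X|}r\Bigr)dX,\qquad
\cB_v(r)=\frac{c_2}{r^6}\int vV\,\psi\Bigl(\frac{|X|}r\Bigr)dX,
\end{equation*}
normalized by $\cA_U=\cB_V=1$.
Since $\int_{\partial B_1}U^2=\pi^2/2$ and $\int_0^1t^3\psi\,dt=1/24$, we have
$c_1=48/\pi^2$.
Off $L$, with $t=|X|$,
\begin{equation*}
\Delta(U\hat\psi)=-(4\psi+t\psi')U,\qquad \Delta(V\hat\psi)=-(6\psi+t\psi')V.
\end{equation*}
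As $U$ and $V$ do not depend on $s$, replacing $\Delta$ by $\cL$ changes these
expressions by ${\rm O}(\beta\rho^{-1/2})$.
Let $v$ be continuous and zero on $L$, and let $\cL v$ be a measure.
Differentiating in $r$ and using \eqref{2.3}, we obtain
\begin{align}
r\cA_v'(r)&=\frac{c_1}{r^2}\int U\hat\psi\Bigl(\frac{|X|}r\Bigr)d(\cL v)
+{\rm O}\bigl(\beta r^{1/2}\sup_{B_r}|v|\bigr),\label{4.1}\\
r\cB_v'(r)&=\frac{c_2}{r^4}\int V\hat\psi\Bigl(\frac{|X|}r\Bigr)d(\cL v)
+{\rm O}\bigl(\beta r^{-1/2}\sup_{B_r}|v|\bigr).\label{4.2}
\end{align}

\begin{lemma}\label{lem3}
Let $u$ be a local solution in $B_2$ such that
\begin{equation}\label{4.3}
|u|\le(|X|+d)^{3/2}\quad\text{for some $d\in[0,1]$}.
\end{equation}
Then $\alpha=\cA_{|w|}$ satisfies, with absolute constants $c,C>0$,
\begin{equation}\label{4.4}
\alpha(\tfrac12)\le\alpha(1)-c\,\alpha(1)^2+C(\beta+d).
\end{equation}
\end{lemma}

\begin{proof}
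By Lemma~\ref{lem2} and Proposition~\ref{prop1}(ii), both
$\cL w^\pm+C\beta|y|^{-1/2}$ are nonnegative measures.
Their sum $\fm$ satisfies $\fm\ge|\cL w|$, and \eqref{4.1} gives
\begin{equation*}
\alpha(1)-\alpha(\tfrac12)\ge cM-C\beta,\qquad M:=\int_{B_{3/4}}U\,d\fm.
\end{equation*}
Suppose that \eqref{4.4} with $c=1/n$ and $C=n$ fails for a solution $u_n$.
Write $\alpha_n$ for its value $\alpha(1)$, which is bounded by \eqref{3.6}.
For large $n$ it follows that $\alpha_n>0$ and
\begin{equation}\label{4.5}
M_n+\beta_n+d_n\le C\alpha_n^2/n.
\end{equation}

{\em Step 1: $w_n$ has a sign.}
By \eqref{2.4}, $W_n=w_n/\alpha_n$ satisfies $|W_n|\le CU$ in $B_{3/4}$.
A subsequence converges, locally uniformly off the plane and hence in $L^1$,
to an even function $W$.
The failure of \eqref{4.4} gives $\cA_{|W|}(\frac12)\ge1$, so $W\ne0$.
By \eqref{4.5}, $\fm_n/\alpha_n\to0$ on compact subsets of $B_{3/4}\setminus L$.
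Thus both $W$ and $|W|$ solve the Laplace equation in this connected set.
Hence $|W|>0$ there, and after reversing $s$ if necessary we have $W>0$.
By \eqref{2.5}, $W\ge cU$ in $B_{5/8}$.
Now \eqref{2.4} shows that $W_n^-\to0$ uniformly in $B_{5/8}$, so
$W_n\ge c|y|/2-{\rm o}(1)$ there.
Since $W_n\in\cS(C\beta_n/\alpha_n)$, comparison gives $w_n\ge0$ in $B_{1/2}$.

{\em Step 2: a shifted test function.}
Let $\chi=\chi_1(\rho)\chi_2(s)$ with smooth $0\le\chi_i\le1$, where $\chi_1=1$ for
$\rho\le1/8$, $\chi_1=0$ for $\rho\ge1/4$, and $\chi_2\not\equiv0$ is supported in
$(0,1/4)$.
For small $\ell>0$ put
\begin{equation*}
\Psi=\chi\,(U-U^\ell),\qquad
R_\ell=2\nabla\chi\cdot\nabla(U-U^\ell)+(U-U^\ell)\Delta\chi.
\end{equation*}
Then $0\le\Psi\le U$.
The first term of $R_\ell$ vanishes for $\rho<1/8$, so $R_\ell/\ell$ has a limit
$R$ in $L^1$ as $\ell\to0$.
By \eqref{2.2} and \eqref{2.3},
\begin{equation}\label{4.6}
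\int w_nR_\ell\,dX=\int\Psi\,d(\cL w_n)
+\int_0^\ell\!\!\int\frac{J\chi_2\,w_n(x,0,s)}{\sqrt{\ell-x}}\,ds\,dx
+{\rm O}(\beta_n\alpha_n).
\end{equation}
We choose $\ell=\alpha_n/\sqrt n$, which exceeds $d_n$ for large $n$.
Since $w_n\ge0$ and $u_n\ge0$ on the plane, for $0<x<\ell$ we have
\begin{equation*}
0\le\int\chi_2\,w_n(x,0,s)\,ds\le u_n(x,0,0)-u_n(x,0,\tfrac14)\le(2\ell)^{3/2}.
\end{equation*}
The right-hand side of \eqref{4.6} is therefore
${\rm O}(M_n+\ell^2+\beta_n\alpha_n)={\rm O}(\alpha_n^2/n)$.
Dividing by $\ell\alpha_n$ and letting $n\to\infty$, we find $\int WR\,dX=0$.

On the other hand, \eqref{4.6} holds for $W$ with $k=0$.
The measure $\Delta W$ is carried by $L$, where $\Psi=0$.
Hence
\begin{equation*}
\int WR_\ell\,dX\ge c\int_0^\ell\sqrt{\frac{x}{\ell-x}}\,dx=\frac{c\pi\ell}2 .
\end{equation*}
This gives $\int WR\,dX>0$, a contradiction.
\end{proof}

\begin{proposition}\label{prop2}
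Under the assumptions of Lemma~\ref{lem3},
\begin{equation}\label{4.7}
|w|\le\frac{C\,U}{\ln(1/r)}\quad\text{in $B_r$, whenever $0<r\le\tfrac12$ and
$r\ge\sqrt d$}.
\end{equation}
\end{proposition}

\begin{proof}
The function $r^{-3/2}u(r\,\cdot)$ satisfies \eqref{4.3} with $d/r$ in place of $d$.
Thus, as long as $2^{-j}\ge\sqrt d$, the bounded numbers $a_j=\alpha(2^{-j})$ obey
\begin{equation*}
a_{j+1}\le a_j-ca_j^2+C2^{-j}.
\end{equation*}
This implies $a_j\le M/j$ for a large constant $M$, by induction on $j\ge2$.
Indeed, if $a_j\le M/(2j)$, then $a_{j+1}\le M/(2j)+C2^{-j}\le M/(j+1)$.
Otherwise $a_{j+1}\le M/j-cM^2/(4j^2)+C2^{-j}\le M/(j+1)$.
It remains to apply \eqref{2.4} to $\pm w$ at the dyadic scale in $[2r,4r)$.
\end{proof}

\subsection{Regularity of the SIF-function}\label{sec4.2}

We begin with the homogeneous solutions of low degree.

\begin{lemma}\label{lem4}
A nonzero straight solution in $\R^3$ which is homogeneous of degree $\kappa<5/2$
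is a positive multiple of one of the functions
\begin{equation*}
U\quad(\kappa=\tfrac12),\qquad -|y|\quad(\kappa=1),\qquad
V\quad(\kappa=\tfrac32),\qquad -x|y|\quad(\kappa=2).
\end{equation*}
\end{lemma}

\begin{proof}
It is enough to prove that $w=0$.
Then, in polar coordinates $(\rho,\vartheta)$ of the half-plane $y>0$, we have
$u=c\rho^\kappa\sin\kappa(\pi-\vartheta)$, and \eqref{3.3} leaves the four listed cases.

The quotient $w/U$ is homogeneous of degree $\kappa-3/2$.
So it vanishes for $\kappa<3/2$ by \eqref{3.6}, and for $\kappa=3/2$ by \eqref{4.7}
with $d=0$.

Let $3/2<\kappa<5/2$, and suppose that $w\ne0$.
Consider the Dirichlet Laplace--Beltrami operator on
$G=\partial B_1\setminus\Lambda$, acting on functions even in $y$.
Let $v$ be continuous on the sphere, even, zero on $\Lambda$, and let it solve the
eigenvalue equation with the value $\kappa(\kappa-1)$ in $\{v>0\}$.
Testing with $(v-\eta)^+$ and letting $\eta\searrow0$, we get
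\begin{equation}\label{4.8}
v^+\in H^1_0(G),\qquad \int_G|\nabla v^+|^2=\kappa(\kappa-1)\int_G(v^+)^2.
\end{equation}
In particular, $w$ is an eigenfunction.
On $\partial B_1\setminus L$ the even eigenfunctions have the degrees
$\frac12,\frac32,\frac52,\dots$, and the first one is simple.
By domain monotonicity, the second eigenvalue of $G$ is at least
$15/4>\kappa(\kappa-1)$.
So $\kappa(\kappa-1)$ is the first eigenvalue and is simple.
Reversing $s$ if necessary, we have $w>0$ off $\Lambda$.

If $\Lambda$ were the whole plane, odd reflection would give $u=|y|(c\,x+c's)$.
The sign of the pressure would force $c'=0$, that is, $w=0$.
Since $u$ is nonincreasing in $s$, its positivity set in the plane is therefore
a sector $\{x>0,\ s<bx\}$.
Here $b<\infty$, because $\Lambda=L$ would give $\kappa=3/2$.
Thus $\Lambda$ fills the plane near $e$, and it coincides with $L$ near $-e$.

By \eqref{2.5}, $w\ge cU$ near $-e$, and integration in $s$ gives $K(-1)>0$.
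The function $q=\partial_xu$ solves the same equation on $G$ as $w$.
Away from $-e$ it is continuous and vanishes on $\Lambda$.
By (F2) and \eqref{3.6}, $q/w\to+\infty$ at $-e$.
For large $t$, the function $(tw-q)^+$ is thus continuous, nonzero, and equal to
zero near $-e$.
By \eqref{4.8} it is a first eigenfunction, hence a multiple of $w$.
This is impossible.
\end{proof}

\begin{lemma}\label{lem5}
Near each point $P$ of the front exactly one of the following holds, with some $c>0$:
\begin{equation*}
\begin{array}{lll}
\text{$P$ is {\rm open}:}& u\ge cU,&\kappa(P)=1/2;\\
\text{$P$ is {\rm closed}:}& u\le-c|y|,&\kappa(P)=1;\\
\text{$P$ is {\rm critical}:}& u={\rm O}(|X-P|^{3/2}),\quad&\kappa(P)\ge3/2.
\end{array}
\end{equation*}
Each of the first two inequalities persists, in a fixed smaller neighborhood and
with a smaller $c$, for all local solutions uniformly close to $u$.
The limit \eqref{3.4} exists everywhere and is positive exactly at the open points.
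\end{lemma}

\begin{proof}
For any local solution $\tilde u$ we have $\tilde u-cU\in\cS(C\beta c)$ and
$-\tilde u\in\cS(0)$.
By Proposition~\ref{prop1}(i), if $\tilde u\ge2cU-\eta$ in a ball and $\eta$ is small,
then $\tilde u\ge cU$ in a smaller ball.
Likewise $\tilde u\le-2c|y|+\eta$ implies $\tilde u\le-c|y|$.
This proves the persistence.
Applied to the dilations in Lemma~\ref{lem1}(ii), whose limits are listed in
Lemma~\ref{lem4}, it proves the inequalities for $\kappa(P)<3/2$.
The three behaviors exclude each other along the normal to the plane.
The last assertion follows from (F2) at open points and is clear at the others.
\end{proof}

\begin{theorem}\label{theo1}
For every local solution $u$ in $B_1$, the SIF is continuously differentiable, and
\begin{equation}\label{4.9}
|K'(s_1)-K'(s_2)|\le\frac{C\|u\|}{|\ln|s_1-s_2||}\qquad
\text{for distinct $s_1,s_2\in[-\tfrac14,\tfrac14]$},
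\end{equation}
with an absolute constant $C$.
In particular, $K'=0$ wherever $K=0$.
\end{theorem}

\begin{proof}
Let $\|u\|=1$.
A bound $|w|\le MU$ near an arc of the front implies that $K$ is Lipschitz with
constant $M$ on this arc.
So $K$ is Lipschitz by \eqref{3.6}.
It suffices to bound the essential oscillation of $K'$ on $[s_1-t,s_1+t]$ by
$C/\ln(1/t)$ for small $t$.
We move $s_1$ to the origin and put $d=t^{1/4}$.

Suppose that $B_d$ contains a point $P$ of the contact line.
By (F1) and Lemma~\ref{lem1}(i), $|u|\le C|X-P|^{3/2}\le C(|X|+d)^{3/2}$.
After a fixed dilation, Proposition~\ref{prop2} gives $|K'|\le C/\ln(1/t)$ on $[-t,t]$.

Otherwise $\Gamma\cap B_d$ is contained in $\Xi$ or is disjoint from it.
In the first case $K=0$ on $(-d,d)$.
In the second case we apply (F2) to the bounded function $d^{-1/2}u(d\,\cdot)$.
It bounds the oscillation by $Cd^{-3/2}t^{1/2}=Ct^{1/8}$.

The last assertion holds because $K\ge0$.
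\end{proof}

\subsection{The law of closure at a junction}\label{sec4.3}

We call a critical point $P$ {\em degenerate} if
\begin{equation}\label{4.10}
\sup_{B_r(P)}|w|={\rm o}(r)\quad\text{as $r\searrow0$}.
\end{equation}
Any other critical point is called a {\em junction}.

Recall that a positive continuous function $g$ is {\em slowly varying} at zero if
$g(tr)/g(r)\to1$ as $r\searrow0$, locally uniformly in $t>0$.
Then, for every $\eta>0$, small $r$, and $0<t\le1$,
\begin{equation}\label{4.11}
r^\eta={\rm o}(g(r)),\qquad g(tr)\le C_\eta t^{-\eta}g(r),\qquad
\int_0^rg\,ds\sim rg(r),
\end{equation}
see \cite[Section~1.5]{BGT}.
From now on we write $\cA=\cA_w$ and $\cB=\cB_u$.

\begin{lemma}\label{lem6}
Let the origin be critical.
If $\kappa(0)>3/2$, it is degenerate.
If $\kappa(0)=3/2$, then $\cB$ is positive and slowly varying near zero,
\begin{equation}\label{4.12}
u_r:=\frac{u(r\,\cdot)}{r^{3/2}\cB(r)}\to V\quad\text{locally uniformly as $r\searrow0$},
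\end{equation}
and one of the following holds.

{\rm(a)} The origin is degenerate, and $|w|\le C_\eta|X|^{1-\eta}U$ near it for every
$\eta\in(0,1)$.

{\rm(b)} The origin is a junction.
For a suitable orientation of the front, $\cA$ is positive and slowly varying near
zero, and
\begin{equation}\label{4.13}
w_r:=\frac{w(r\,\cdot)}{r^{1/2}\cA(r)}\to U\quad\text{locally uniformly as $r\searrow0$}.
\end{equation}
\end{lemma}

\begin{proof}
If $\kappa(0)\ge5/2$, then $\sup_{B_r}|w|={\rm O}(r^{3/2})$ by Lemma~\ref{lem1}(i) and
\eqref{3.6}.
If $3/2<\kappa(0)<5/2$, then Lemma~\ref{lem4} shows that $\kappa(0)=2$ and that all
blow-ups are independent of $s$.
The $s$-derivative of $r^{-2}u(r\,\cdot)$ then tends to zero in $L^2_{\rm loc}$, and
locally uniformly by \eqref{2.4}.
This is \eqref{4.10}.

Let $\kappa(0)=3/2$.
Lemmas~\ref{lem1} and \ref{lem4} give \eqref{4.12}, and
$\cB(tr)/\cB(r)=\cB_{u_r}(t)\to1$.
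Since $V>0$ on $\Gamma$, a compact set disjoint from $L$ is also disjoint from
$\Lambda_r:=r^{-1}\Lambda$ for small $r$.
After dilation $\beta'={\rm O}(r^2)$, so \eqref{3.6} gives, on bounded sets,
\begin{equation}\label{4.14}
|\cL\,w(r\,\cdot)|\le Cr^{5/2}|y|^{-1/2}\quad\text{off $\Lambda_r$}.
\end{equation}

We use a three-ball argument.
Put $m_v(r)=\|v(r\,\cdot)\|$ and $m=m_w$.
If $r\to0$ with $m(r)\ge cr^{3/2}$, then $|w(r\,\cdot)|/m(r)\le CU$ locally in $B_1$,
by \eqref{2.4} and \eqref{4.14}.
This bound and interior estimates off $L$ show that a subsequence of
$w(r\,\cdot)/m(r)$ converges locally uniformly in $B_1$.
The limit $W$ is even, zero on $L$, and solves the Laplace equation off $L$.
Separation of variables gives $m_W(t)^2=\sum_{j\ge0}p_j\,t^{2j+1}$ with $p_j\ge0$.

Fix $\lambda\in(\frac12,\frac32)$ and $q=2^{-\lambda}$.
We claim that there is $r_\lambda>0$ such that, for $r<r_\lambda$, the pair of
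inequalities
\begin{equation}\label{4.15}
m(r)\ge r^{3/2},\qquad m(r/2)\ge q\,m(r)
\end{equation}
implies the same pair at $r/2$.
For the first inequality this is clear.
If the second one failed along a sequence, the limit would satisfy
$m_W(\frac12)\ge q\ge q\,m_W(1)$ and $m_W(\frac14)\le q\,m_W(\frac12)$.
Then
\begin{equation*}
\sum_jp_j\bigl(2^{-2j-1}-q^2\bigr)^2
=m_W(\tfrac14)^2-2q^2m_W(\tfrac12)^2+q^4m_W(1)^2\le0.
\end{equation*}
No bracket vanishes, so $W=0$, which contradicts $m_W(\frac12)\ge q$.

Suppose that, for every $\lambda$, \eqref{4.15} fails at all $r<r_\lambda$.
Then $m(r/2)\le\max\{q\,m(r),Cr^{3/2}\}$, so $m(r)={\rm O}(r^\lambda)$.
By \eqref{2.4} we are in case (a).

Otherwise \eqref{4.15} holds for some $\lambda$ at all radii $2^{-j}r_0$.
Then $m(r)\ge cr^\lambda$, and $m(Rr)\le CR^\lambda m(r)$ for $1\le R\le r_0/r$.
The limits $W$ are now defined in $\R^3$, with $m_W(1)=1$ and $m_W(R)\le CR^\lambda$.
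So $W=\pm U/\|U\|$.
It follows that the continuous function $\cA$ has no zeros near $r=0$, and we orient
the front so that it is positive.
This gives \eqref{4.13} and the slow variation of $\cA$.
By \eqref{4.11}, the origin is not degenerate.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{theo2}
Let the origin be a junction of a local solution $u$.
Then
\begin{equation}\label{4.16}
u=b_0V+{\rm o}(|X|^{3/2})\quad\text{with $b_0>0$}.
\end{equation}
For a suitable orientation of the front, the nearby points with $s<0$ are open and
those with $s>0$ are closed.
Near the origin
\begin{equation*}
\Xi=\{y=0,\ s>0,\ 0<x\le h(s)\}
\end{equation*}
with an increasing Lipschitz function $h$, and, as $s\searrow0$,
\begin{equation}\label{4.17}
h(s)\sim\frac{2\pi s}{\ln(1/s)},\qquad
K(-s)\sim\frac{3\pi b_0\,s}{\ln(1/s)},\qquad
K'(-s)\sim-\frac{3\pi b_0}{\ln(1/s)}.
\end{equation}

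If instead the origin is a degenerate point of order $3/2$, then \eqref{4.16} still
holds.
In this case $K(s)\le C_\eta|s|^{2-\eta}$ and
$\Xi\subset\{x\le C_\eta|s|^{2-\eta}\}$ near the origin, for every $\eta\in(0,1)$.
\end{theorem}

\begin{proof}
At a junction we are in case (b) of Lemma~\ref{lem6}.
We introduce the slowly varying function
\begin{equation*}
\delta=\delta(r):=\frac{2\cA(r)}{3\cB(r)},\qquad\text{so that}\qquad
\partial_su_r=-\tfrac32\,\delta\,w_r.
\end{equation*}
Since $\partial_su_r\to0$ in distributions and $w_r\to U$, we have $\delta\to0$.
By \eqref{4.14} and \eqref{4.11},
\begin{equation}\label{4.18}
|\cL w_r|\le Cr^2\cA(r)^{-1}|y|^{-1/2}={\rm o}(r)\,|y|^{-1/2}
\quad\text{off $\Lambda_r$}.
\end{equation}

{\em Step 1: monotonicity.}
By \eqref{4.13} and comparison, $w\ge c|y|$ near the origin.
Hence, for small $s>0$ and small $X$,
\begin{equation}\label{4.19}
u(X+se)\le u(X)-cs|y|,\qquad u(X-se)\ge u(X)+cs|y|.
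\end{equation}
As $u={\rm O}(|X|^{3/2})$, Lemma~\ref{lem5} shows that $se$ is closed and $-se$ is open.
By \eqref{4.12}, $u(x,0,0)>0$ for small $x>0$.
So near the origin $\Xi$ lies in $\{s>0\}$.
Again by \eqref{4.12}, $x={\rm o}(s)$ on $\Xi$.

{\em Step 2: the slope of the contact line.}
Let $X\in B_{1/2}(e)$, and let $P$ be a nearest point of the boundary of $\Lambda_r$
in the plane.
By Step~1, $P$ is the origin or a point of the contact line.
So $|u_r|\le C|\cdot-P|^{3/2}$ by Lemma~\ref{lem1}(i).
In the ball $B_{|X-P|}(X)$, either $u_r$ or its odd reflection is harmonic.
Therefore
\begin{equation*}
|\nabla u_r(X)|\le C,\qquad |\nabla^2u_r(X)|\le C|X-P|^{-1/2}\le C|y|^{-1/2}.
\end{equation*}
It follows that $q_r=\frac23\partial_xu_r$ is bounded in $C^{1/2}(B_{1/2}(e))$ and
converges uniformly to $U$.
It vanishes on $\Lambda_r$, and off $\Lambda_r$ we have
\begin{equation*}
\cL q_r=-\tfrac23{\rm div}(\partial_xa\nabla u_r)={\rm O}(r|y|^{-1/2}).
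\end{equation*}

Fix $\eta\in(0,\frac14)$.
The functions $(1+\eta)q_r-w_r$ and $w_r-(1-\eta)q_r$ belong to $\cS({\rm o}(1))$ and
converge to $\eta U$.
By comparison they are nonnegative in $B_{1/4}(e)$ for small $r$.
Thus $\partial_xu_r\ge0$ there, and
\begin{equation*}
(1-\eta)\delta\,\partial_xu_r\le-\partial_su_r\le(1+\eta)\delta\,\partial_xu_r.
\end{equation*}
Together with Step~1, the first fact shows that the section of $\Xi$ at each small
$s>0$ is an interval $(0,h(s)]$.
The second one says that $u_r$ is nonincreasing in the direction
$((1-\eta)\delta,0,1)$ and nondecreasing in the direction $((1+\eta)\delta,0,1)$.
So the difference quotients of $h$ near $s=r$ lie between $(1-\eta)\delta(r)$ and
$(1+\eta)\delta(r)$.
Since $h(+0)=0$, \eqref{4.11} yields
\begin{equation}\label{4.20}
h(s)\sim s\,\delta(s).
\end{equation}

{\em Step 3: the profile across the contact zone.}
Fix $s_0>0$ and put $\ell_\pm=(1\pm2\eta)\delta s_0$.
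By \eqref{4.20} and slow variation, for small $r$ the set $\Lambda_r$ lies between
the half-planes $\{x\le\ell_-\}$ and $\{x\le\ell_+\}$ in the ball $B_{\eta s_0}(s_0e)$.
Consider
\begin{equation*}
(1+\eta)U^{\ell_-}-w_r\qquad\text{and}\qquad w_r-(1-\eta)U^{\ell_+}.
\end{equation*}
At a point of the plane where one of these functions is negative, the subtracted
term is positive.
Such a point lies neither in $\Lambda_r$ nor in the corresponding half-plane.
By \eqref{2.2} and \eqref{4.18}, both functions belong to $\cS({\rm o}(1))$.
They converge to $\eta U$, so comparison gives
\begin{equation*}
(1-\eta)U^{\ell_+}\le w_r\le(1+\eta)U^{\ell_-}\quad\text{in $B_{\eta s_0/2}(s_0e)$}.
\end{equation*}
Since $s_0$ and $\eta$ are arbitrary, we conclude that
\begin{equation}\label{4.21}
\hat w_r(x,y,s):=\delta^{-1/2}w_r(\delta x,\delta y,s)\to U(x-s,y)
\end{equation}
locally uniformly in $\{s>0\}$.
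Near $-e$ we have $\Lambda_r=L$, and the same argument with $\ell_\pm=0$ gives
$w_r/U\to1$ there.
Hence
\begin{equation}\label{4.22}
K'(-r)\sim-\cA(r).
\end{equation}

{\em Step 4: the flux into the contact zone.}
Since $w\ge0$, the part $\fm$ of $\cL w$ carried by $\Lambda$ is a nonnegative
measure.
Let $\fm_r$ be the corresponding measure for $w_r$.
Let $\hat\fm_r$ be $\delta^{-1/2}$ times its image under the map
$(x,y,s)\mapsto(x/\delta,y/\delta,s)$.
By \eqref{4.18},
\begin{equation*}
\partial_x(J\partial_x\hat w_r)+\partial_y(J\partial_y\hat w_r)
+\delta^2\partial_s(J^{-1}\partial_s\hat w_r)=\hat\fm_r+{\rm o}(1)|y|^{-1/2},
\end{equation*}
where the rescaled coefficient $J$ tends to $1$ in $C^1_{\rm loc}$.
By \eqref{4.21} and \eqref{2.2}, the nonnegative measures $\hat\fm_r$ converge in
$\{s>0\}$ to $(s-x)^{-1/2}dx\,ds$ on $\{y=0,\ x<s\}$.
On bounded intervals of $s$ their supports are uniformly bounded from above in $x$,
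by \eqref{4.20}.
So, for every continuous $\chi$ with compact support in $(0,\infty)$,
\begin{equation}\label{4.23}
\frac1\delta\int U\chi(s)\,d\fm_r=\int\sqrt{x^+}\,\chi(s)\,d\hat\fm_r
\to\frac\pi2\int s\chi(s)\,ds.
\end{equation}

No mass is lost at $s=0$.
Indeed, \eqref{4.23} shows that the measure $U\fm$ of the slab $\{r/2\le s\le r\}$ is
at most $Cr^2\cA(r)\delta(r)$.
Summing over dyadic slabs and using \eqref{4.11}, we bound the measure of
$\{s\le tr\}$ by $Ct^{3/2}r^2\cA(r)\delta(r)$ for $t\le1$.
As $|X|\sim s$ on $\Xi$ and $\int_0^1s\hat\psi\,ds=1/48$, it follows that
\begin{equation*}
\frac1{r^2}\int U\hat\psi\Bigl(\frac{|X|}r\Bigr)d\fm\sim\frac{\pi}{96}\,\cA(r)\delta(r).
\end{equation*}
The remaining terms in \eqref{4.1} are ${\rm O}(r\cA)$, and $r={\rm o}(\delta)$.
With $c_1=48/\pi^2$ we arrive at
\begin{equation}\label{4.24}
\frac{r\cA'}{\cA}=\Bigl(\frac1{2\pi}+{\rm o}(1)\Bigr)\delta.
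\end{equation}

{\em Step 5: the Riccati equation.}
The measure $\cL u$ is carried by $\Lambda$.
Since $u^\pm$ are subharmonic, its total variation in $B_r$ is at most
$Cr\sup_{B_{2r}}|u|\le Cr^{5/2}\cB(r)$.
On $\Lambda\cap B_r$ we have $0\le V\le C(\delta r)^{3/2}$.
Thus \eqref{4.2} gives
\begin{equation}\label{4.25}
\frac{r\cB'}{\cB}={\rm O}(\delta^{3/2}+r).
\end{equation}
Subtracting \eqref{4.25} from \eqref{4.24}, we obtain
\begin{equation*}
r\delta'=\Bigl(\frac1{2\pi}+{\rm o}(1)\Bigr)\delta^2,\qquad\text{hence}\qquad
\delta(r)\sim\frac{2\pi}{\ln(1/r)}.
\end{equation*}
Now the right-hand side of \eqref{4.25} is integrable with respect to $dr/r$.
So $\cB(r)\to b_0>0$, which proves \eqref{4.16}.
Then $\cA=\frac32\cB\delta\sim3\pi b_0/\ln(1/r)$, and \eqref{4.17} follows from
\eqref{4.20} and \eqref{4.22}.

{\em Step 6: degenerate points of order $3/2$.}
The bound in Lemma~\ref{lem6}(a) gives $K(s)\le C|s|^{2-\eta}$.
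At a point $(x,0,s)\in\Xi$ near the origin we have $x\le|s|$ by \eqref{4.12}.
By \eqref{4.11}, \eqref{4.12}, and the same bound,
\begin{equation*}
c\,x^{3/2+\eta}\le u(x,0,0)=\int_0^sw(x,0,\sigma)\,d\sigma\le C|s|^{2-\eta}x^{1/2}.
\end{equation*}
As $\eta$ is arbitrary, this is the stated inclusion for $\Xi$.
It gives \eqref{4.25} with $r^{1/2}$ in place of $\delta$, and \eqref{4.16} follows.
\end{proof}

\section{Control of the closure}\label{sec5}

We return to the problem \eqref{3.1} in the unbounded body.
A load is called {\em regular} if the front contains no degenerate point.

\subsection{Generic loads}\label{sec5.1}

Adding a constant $t$ to the load amounts to superposing a uniform tension, or a
uniform pressure inside the crack.
The use of monotone families for generic regularity goes back to Monneau \cite{Mo};
for the Signorini problem away from the fixed boundary see \cite{FR}.

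\begin{theorem}\label{theo3}
For every $f$ analytic near $\overline\Gamma$, the load $f+t$ is regular for almost
every $t\in\R$.
For a regular load the critical points are finitely many junctions.
On each component of the front which contains them, they separate arcs which are
alternately open and closed.
\end{theorem}

\begin{proof}
The set of critical points is compact by Lemma~\ref{lem5}, and junctions are isolated
in it by Theorem~\ref{theo2}.
This and Theorem~\ref{theo2} give the assertions on regular loads.

Let $u_t$ be the function \eqref{3.2} for the load $f+t$.
By the maximum principle for \eqref{3.1}, the opening is nondecreasing in $t$.
Hence
\begin{equation}\label{5.1}
u_t-u_{t'}\ge(t-t')|y|\quad\text{for $t>t'$}.
\end{equation}
In particular, a point of $\gamma$ is critical for at most one $t$.
Fix $N$, and let $Z$ be the set of points which are degenerate for some
$t\in[-N,N]$.
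Denote this value of $t$ by $T(s)$.
We claim that, for each $s_0\in Z$,
\begin{equation}\label{5.2}
T(s)-T(s_0)={\rm o}(|s-s_0|)\quad\text{as $s\to s_0$, $s\in Z$}.
\end{equation}

Let $s_0=0$ and $t_0=T(0)$.
Suppose that $|t-t_0|\ge\eta r$ along a sequence $s\to0$ in $Z$, where $t=T(s)$,
$r=|s|$, and $\eta>0$.
Put
\begin{equation*}
v={\rm sign}(t-t_0)\bigl(u_t(\cdot+se)-u_{t_0}\bigr).
\end{equation*}
By \eqref{4.10}, $u_{t_0}(\cdot+se)-u_{t_0}={\rm o}(r^2)$ in $B_r$.
So \eqref{5.1} gives $v\ge\eta r|y|-{\rm o}(r^2)$ there.
By \eqref{3.5}, $v\in\cS(Cr)$, hence $r^{-2}v(r\,\cdot)\in\cS(Cr^{1/2})$.
Comparison yields $v\ge\eta r|y|/2$ in $B_{r/2}$.
But $v={\rm O}(|X|^{3/2})$, since both points are critical.
This proves \eqref{5.2}.

For $\eta>0$, let $Z_n$ consist of those $s_0\in Z$ for which
$|T(s)-T(s_0)|\le\eta|s-s_0|$ whenever $s\in Z$ and $|s-s_0|\le1/n$.
Cutting $\gamma$ into short arcs, we bound the outer measure of $T(Z_n)$ by $\eta$
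times the length of $\gamma$.
The sets $Z_n$ increase to $Z$, and $\eta$ is arbitrary.
So $T(Z)$ is a null set.
\end{proof}

\begin{remark}\label{rem1}
Junctions occur for every crack $\Gamma$ as in Section~\ref{sec3.1}.
Translate it so that $\max_{\overline\Gamma}\xi_1=0$, and take the bending load
$f=\xi_1+t$.
For $t=0$ we have $\varphi=0$ and $u=\xi_1|y|$.
So each component of $\gamma$ contains a closed point, and this remains true for
small $t>0$.
For $t>0$ we have $\varphi\ne0$.
If there were no open point, Lemma~\ref{lem1}(i) would give $|u|\le C\rho$, and
$\varphi$ would be Lipschitz in $\R^2$ by (F1).
Since $(-\Delta)^{1/2}\varphi=f$ in $\{\varphi>0\}$, we would get
\begin{equation*}
0=\int\partial_1\varphi\,(-\Delta)^{1/2}\varphi\,d\xi
=\int f\,\partial_1\varphi\,d\xi=-\int\varphi\,d\xi<0.
\end{equation*}
Thus some component contains both open and closed points.
By Theorem~\ref{theo3}, it contains junctions for almost every small $t>0$.
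In view of \eqref{4.17}, the modulus in \eqref{4.9} cannot be improved.
\end{remark}

\subsection{Topological derivative of the SIF and of the junctions}\label{sec5.2}

A small defect acts on the crack through a small change of the load.
We first consider general loads $f_\tau$, $\tau\searrow0$, whose harmonic extensions
satisfy
\begin{equation}\label{5.3}
(F_\tau-F)/\tau\to\dot F\quad\text{uniformly in a fixed neighborhood of
$\overline\Gamma$ in $\R^3$}.
\end{equation}
Put $\dot f=\partial_y\dot F|_{y=0}$, and let $\Omega=\{\varphi>0\}$ be the open part
of the crack under the load $f$.
Let $\dot\varphi$ be the unique solution of the {\em linear} crack problem
\begin{equation}\label{5.4}
(-\Delta)^{1/2}\dot\varphi=\dot f\quad\text{in $\Omega$},\qquad
\dot\varphi\in\overline{C_0^\infty(\Omega)}\subset H^{1/2}(\R^2).
\end{equation}
We set $\dot K=\lim_{x\searrow0}x^{-1/2}\dot\varphi$ at the open points of the front,
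and $\dot K=0$ at the others.
Directional differentiability of variational inequalities in the energy norm is
classical, see \cite{Mi}.
The SIF and the junctions require pointwise information.

\begin{theorem}\label{theo4}
Let $f$ be regular, with junctions $s_1,\dots,s_N$, and let \eqref{5.3} hold.
For small $\tau$ the load $f_\tau$ is regular and has exactly $N$ junctions
$s_j(\tau)$.
Moreover,
\begin{gather}
K_\tau=K+\tau\dot K+{\rm o}(\tau)\quad\text{uniformly on $\gamma$},\label{5.5}\\
s_j(\tau)=s_j+\tau\dot s_j+{\rm o}(\tau),\qquad
\dot s_j=-\lim_{s\to s_j}\frac{\dot K(s)}{K'(s)}.\label{5.6}
\end{gather}
The limit is taken along the open arc; it exists and is finite.
\end{theorem}

\begin{proof}
{\em Step 1: linearization.}
Let $u_\tau$ correspond to $f_\tau$, and let $z_\tau=(u_\tau-u)/\tau$.
By \eqref{3.1}, $(\varphi_\tau-\varphi)/\tau$ is bounded in $H^{1/2}$.
So $z_\tau$ is bounded in $H^1$ near $\overline\Gamma$.
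It is also locally bounded, because $|z_\tau|$ is subharmonic by \eqref{3.3}.
Let $\tilde\varphi$ be a weak limit of $(\varphi_\tau-\varphi)/\tau$.
On compact subsets of $\Omega$ we have $\varphi_\tau>0$ for small $\tau$, so
$\tilde\varphi$ solves the equation in \eqref{5.4}.

In the interior of $\Xi$ the contact pressure is analytic.
It cannot vanish on an open set, since then $u\equiv0$ near $\overline\Gamma$ by
unique continuation, and $f$ would not be regular.
So it is positive almost everywhere in the interior of $\Xi$.
Near a point where it is positive, comparison applied to $-u_\tau$ gives
$\varphi_\tau=0$ for small $\tau$.
Hence $\tilde\varphi=0$ outside $\overline\Omega$.
By (F3), $\partial\Omega$ has $\sigma$-finite length, so it has zero capacity in $\R^3$.
Thus $\tilde\varphi$ vanishes quasi-everywhere outside $\Omega$, and it lies in the
closure of $C_0^\infty(\Omega)$; for these two facts see \cite[Chapters~5 and 10]{AH}.
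We conclude that $\tilde\varphi=\dot\varphi$.

Therefore $z_\tau\to z:=\mathcal P\dot\varphi(\xi,|y|)+\dot F(\xi,|y|)$ in
$L^2_{\rm loc}$, and locally uniformly off $\Lambda$.
By Lemma~\ref{lem5}, compact open or closed arcs keep their type for small $\tau$.
Near an open arc $z_\tau$ is harmonic off $L$ and zero on $L$, so \eqref{2.4} and (F2)
give \eqref{5.5} there.
On a closed arc $K_\tau=0$.

{\em Step 2: sliding near a junction.}
Let $s_j=0$, with the orientation of Theorem~\ref{theo2}.
Put $u^\sigma=u(\cdot-\sigma e)$.
For fixed $\lambda\in\R$, \eqref{3.5} and the continuity of $w$ give
\begin{equation}\label{5.7}
v_\tau:=\frac{u^{\lambda\tau}-u_\tau}\tau=\lambda w-z_\tau+{\rm o}(1),\qquad
\pm v_\tau\in\cS(C|\lambda|).
\end{equation}
After dilation by $r$ and division by $r^{1/2}\cA(r)$, the class becomes
$\cS(C|\lambda|r/\cA(r))$, and $r/\cA(r)\to0$.
We fix a small $r$, so that $w_r$ is close to $U$, and then a large $M$.
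Proposition~\ref{prop1}(i), applied to $v_\tau/\lambda$ with $\lambda=\pm M$, gives
\begin{equation*}
u^{-M\tau}\le u_\tau\le u^{M\tau}\quad\text{in $B_{r/2}$ for small $\tau$}.
\end{equation*}
Hence, near $s=0$,
\begin{equation*}
|K_\tau(s)-K(s)|\le M\tau\sup_{|\sigma|\le M\tau}|K'(s+\sigma)|,\qquad
|\dot K|\le M|K'|.
\end{equation*}
By Theorem~\ref{theo1}, $K'$ is continuous and $K'(0)=0$.
Together with Step~1 this proves \eqref{5.5}.
In the same way $|z_\tau|\le Mw+{\rm o}(1)$.
As $w$ is continuous and vanishes on $\Lambda$, it follows that $z_\tau\to z$
uniformly near the origin, and $|z|\le Mw$.

{\em Step 3: the velocity of the junction.}
The functions $z(r\,\cdot)/(r^{1/2}\cA(r))$ are harmonic off $\Lambda_r$ and are
bounded in modulus by $Mw_r$.
Along a sequence $r_n\to0$ they converge locally uniformly to a solution of the
Laplace equation off $L$, bounded in modulus by $MU$.
By separation of variables the limit is $\lambda_0U$ for some $\lambda_0$.

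Given $\eta>0$, we fix a large $n$ and take $\lambda=\lambda_0\pm\eta$ in \eqref{5.7}.
For small $\tau$ the function $v_\tau$, rescaled at $r_n$, is close to $\pm\eta U$.
By Proposition~\ref{prop1}(i),
\begin{equation}\label{5.8}
u^{(\lambda_0-\eta)\tau}\le u_\tau\le u^{(\lambda_0+\eta)\tau}
\quad\text{in $B_{r_n/2}$}.
\end{equation}
In this ball the points $s<(\lambda_0-\eta)\tau$ are thus open for $u_\tau$, and the
points $s>(\lambda_0+\eta)\tau$ are closed.
So $u_\tau$ has a critical point near the origin, and all such points lie between
these two values.
Passing to the SIF in \eqref{5.8} and letting $\tau\to0$, we get
$|\dot K+\lambda_0K'|\le\eta|K'|$ for small $s<0$.
Since $K'<0$ there, $\lambda_0$ is the limit in \eqref{5.6}.

{\em Step 4: the critical point is a single junction.}
We have $w_\tau:=-\partial_su_\tau\to w$ in $L^2$ and locally uniformly off the plane,
and $w_\tau\in\cS(C)$.
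Rescale as in Step~2, with a small fixed $r$.
By \eqref{2.4}, the negative part of the rescaled $w_\tau$ is at most
${\rm o}(1)+Cr/\cA(r)$.
So Proposition~\ref{prop1}(i) applies, and $w_\tau\ge c|y|$ in a fixed neighborhood of
the origin.
No point of this neighborhood satisfies \eqref{4.10}.
As in \eqref{4.19}, at most one of its points is critical.
\end{proof}

Now let $\omega$ be a bounded Lipschitz domain in $\R^3$, and let
$X^0\notin\overline\Gamma$ be a point near which no body forces act.
In $\omega_\varepsilon=X^0+\varepsilon\omega$ we replace the elasticity tensor
$\mathbb C$ by a constant positive definite tensor $\mathbb C_1$.
Let $E^0$ be the strain at $X^0$ in the cracked body without the defect, and let
$\mathbb M$ be the elastic moment tensor \eqref{b2}.
In Appendix~\ref{B} we verify \eqref{5.3} with $\tau=\varepsilon^3$.
This gives the following result.

\begin{corollary}\label{cor1}
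Let the load be regular.
Let $\dot f$ be the normal stress produced on the plane, in the homogeneous uncracked
body, by the force dipole ${\rm div}(\mathbb ME^0\delta_{X^0})$.
Define $\dot K$ and $\dot s_j$ by \eqref{5.4} and \eqref{5.6}.
Then, in the body with the defect $\omega_\varepsilon$, the SIF is
$K+\varepsilon^3\dot K+{\rm o}(\varepsilon^3)$ uniformly on the front, and the
junctions are $s_j+\varepsilon^3\dot s_j+{\rm o}(\varepsilon^3)$.
\end{corollary}

\section{Discussion}\label{sec6}

By Theorem~\ref{theo2}, the contact line is tangent to the front at a junction, but
its slope tends to zero very slowly.
The leading term $2\pi/\ln(1/s)$ is still about $0.45$ at $s=10^{-6}$.
One should therefore expect a computed contact line to show an apparent angle which
drifts under mesh refinement.

For the control problem of \cite{KL}, Corollary~\ref{cor1} reduces the effect of a
defect to the linear problem \eqref{5.4} on the open part of the crack.
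A small defect shields the front where $\dot K<0$ and amplifies the SIF where
$\dot K>0$.
At a junction $\dot K$ vanishes, and the effect of the defect is to displace the
junction.
It follows from \eqref{5.6} that a defect which shields the end of an open arc cannot
extend the arc at that end, to first order.

We have not described the contact set near critical points of order two or higher.
Theorem~\ref{theo1} covers these points, and Theorem~\ref{theo3} excludes them for
almost every superposed tension in an unbounded body.
The reduction to a scalar problem uses the flatness of the crack, the isotropy of the
material, and the absence of friction.

\appendix
\section{The frequency formula for a curved front}\label{A}

We prove Lemma~\ref{lem1} by combining the one-sided variation of \cite{MP} with the
treatment of variable coefficients by Garofalo and Lin \cite{GL}.

Let $\chi$ be an even test function, and let $T$ be Lipschitz with $T(0)=0$.
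The functions $u+t\chi T(u)$ are admissible for small $t$ of both signs, so
\begin{equation}\label{a1}
\int a\nabla u\cdot\nabla(\chi T(u))\,dX=0.
\end{equation}
Monotone approximations $T$ of step functions show that $u^\pm$ are subharmonic.
The choice $T(u)=u$ gives the $H^1$-bound.
The subharmonic function $|u|$ vanishes on $L$, which has positive capacity density
at each of its points.
So $|u|\le C\|u\|\rho^\alpha$ locally, for some $\alpha>0$.
Together with (F1) and boundary regularity on $L$, this shows that bounded families of
local solutions are locally equicontinuous.
By \eqref{a1} with $T(u)=u$, locally uniform convergence implies convergence in
$H^1_{\rm loc}$.
Hence limits are local solutions.

Fix $P$ as in the lemma and write $X=P+a(P)^{1/2}Y$.
The coefficient matrix becomes a diagonal matrix $\tilde a$ with
$\tilde a(0)={\rm Id}$ and Lipschitz constant ${\rm O}(\beta)$.
Put
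\begin{gather*}
b=\frac{\tilde aY\cdot Y}{|Y|^2},\qquad Z=\frac{\tilde aY}b,\qquad
p=\tilde a\nabla u\cdot\frac Y{|Y|},\\
H(r)=\int_{|Y|=r}bu^2,\qquad D(r)=\int_{|Y|<r}\tilde a\nabla u\cdot\nabla u,\qquad
N=\frac{rD}H.
\end{gather*}
Here $H>0$, by the maximum principle and unique continuation.
From \eqref{a1} and the divergence theorem, for almost every $r$,
\begin{equation}\label{a2}
D=\int_{|Y|=r}up,\qquad H'=\Bigl(\frac2r+{\rm O}(\beta)\Bigr)H+2D.
\end{equation}

The field $Z$ satisfies $Z\cdot Y=|Y|^2$ and $\nabla Z={\rm Id}+{\rm O}(\beta|Y|)$.
It is symmetric with respect to the plane and tangent to it.
On the front its $x$-component is nonpositive, because $x\ge0$ at $P$.
So for a cut-off function $\chi\ge0$ the flow $\Phi_t$ of $\chi(|Y|)Z$ maps $L$ into
itself for $t\ge0$, and $u\circ\Phi_t$ is admissible.
The derivative of its energy at $t=+0$ is nonnegative.
Letting $\chi$ tend to the indicator function of $[0,r]$, we obtain
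\begin{equation}\label{a3}
D'\ge\Bigl(\frac1r-C\beta\Bigr)D+2\int_{|Y|=r}\frac{p^2}b.
\end{equation}
By \eqref{a2}, \eqref{a3}, and the Cauchy--Schwarz inequality, $e^{C\beta r}N(r)$ is
nondecreasing.
We define $\kappa(P)=N(+0)$.

Now integrate the identity $(\ln(H/r^2))'=2N/r+{\rm O}(\beta)$ and use the local
maximum principle for $|u|$.
This gives (i).
For $P=0$ it also shows that the normalized dilations are bounded in every ball.
Their limits are nonzero straight solutions with $N\equiv\kappa(0)$.
Equality in the Cauchy--Schwarz inequality means that they are homogeneous of this
degree, which proves (ii).

\section{The opening mode and small inclusions}\label{B}

The reduction of isotropic contact problems to a scalar problem is known, see
\cite{HKK,An2}.
We recall it for completeness.

Subtract from the displacement that of the uncracked body.
Split the difference into its symmetric and antisymmetric parts under reflection in the
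plane.
These parts are orthogonal in energy, and only the symmetric one has a normal jump.
It is free of shear traction on the whole plane.
If $g$ is its normal displacement at $y=+0$, then the half-space solution has the
normal stress $-\frac{\mu}{1-\nu}(-\Delta)^{1/2}g$.
With $\varphi=\frac{\mu}{1-\nu}g$ the total normal stress is
\begin{equation}\label{b1}
\sigma_{yy}=f-(-\Delta)^{1/2}\varphi.
\end{equation}
The conditions $\varphi\ge0$, $\sigma_{yy}\le0$, $\varphi\,\sigma_{yy}=0$ on $\Gamma$
are then \eqref{3.1}.

Next consider any body which is homogeneous, isotropic, and free of body forces near a
point of the front.
Multiply the half-jump $g$ by a cut-off function equal to one near this point.
Subtract the corresponding half-space solution from the symmetric part of the
displacement.
Near the point, the remainder has zero normal displacement and zero shear traction on
the plane.
It extends by reflection to a solution of the Lam\'e system, so it is analytic.
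Thus \eqref{b1} holds locally with an analytic $f$, and \eqref{3.2} is a local solution.
Theorems~\ref{theo1} and \ref{theo2} therefore apply.

Finally, we verify \eqref{5.3} for the defect $\omega_\varepsilon$ in the unbounded
body.
Let $E(\cdot)$ denote the strain, and let $\mathbf u_\varepsilon$ and $\mathbf u_0$ be
the displacements with and without the defect.
Then $\mathbf u_\varepsilon$ solves the crack problem in the homogeneous body with the
additional force ${\rm div}\,Q_\varepsilon$, where
\begin{equation*}
Q_\varepsilon=\mathbf 1_{\omega_\varepsilon}(\mathbb C_1-\mathbb C)E(\mathbf u_\varepsilon).
\end{equation*}
Testing each of the two variational inequalities with the other solution gives
$\|E(\mathbf u_\varepsilon-\mathbf u_0)\|_{L^2}={\rm O}(\varepsilon^{3/2})$.
So the strains $E(\mathbf u_\varepsilon-\mathbf u_0)(X^0+\varepsilon\,\cdot)$ are
bounded in $L^2$ on expanding balls.
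By Korn's inequality, any weak limit has the form $E(\mathbf v)$ with
$\nabla\mathbf v\in L^2(\R^3)$.
It solves the transmission problem
\begin{equation*}
{\rm div}\bigl(\mathbb CE(\mathbf v)
+\mathbf 1_\omega(\mathbb C_1-\mathbb C)(E^0+E(\mathbf v))\bigr)=0\quad\text{in $\R^3$},
\end{equation*}
which determines $E(\mathbf v)$ uniquely.
Therefore $\varepsilon^{-3}Q_\varepsilon$ is bounded in $L^1$ and converges in the sense
of measures to $\mathbb ME^0\delta_{X^0}$, where
\begin{equation}\label{b2}
\mathbb ME^0:=(\mathbb C_1-\mathbb C)\int_\omega\bigl(E^0+E(\mathbf v)\bigr)\,dY
\end{equation}
defines the elastic moment tensor, see \cite{AK}.

The Kelvin matrix is analytic away from its pole.
So the resulting loads satisfy $\varepsilon^{-3}(f_\varepsilon-f)\to\dot f$ uniformly in
a fixed complex neighborhood of $\overline\Gamma$.
The Cauchy estimates and the series
\begin{equation*}
F=\sum_{j\ge0}\frac{y^{2j+1}}{(2j+1)!}(-\Delta_\xi)^jf
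\end{equation*}
now give \eqref{5.3} with $\tau=\varepsilon^3$.

\end{document}
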